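# Sharp Oracle Lower Bounds for Partial Exact Penalty Functions with Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial exact penalty function removes from a nonlinear program the constraints $c(x)=0$ that define a manifold $\mathcal M$, and retains the other constraints. For the construction of Xiao, Liu and Toh, the known penalty threshold is free of multipliers when the retained constraints are inequalities, but not when they are equations. We show that this difference is inherent in an oracle model.

We consider all deterministic reformulations that agree with the problem on $\mathcal M$ and keep the number of retained equations. These equations must be continuous in the data and computable with $k$ rounds of queries to $c$ and its Jacobian. Take a normalized class of problems with a large condition number $\kappa$, in sufficiently high dimension. On neighborhoods of radius at least $8\kappa^{-2^{-k}}$, exactness requires a quadratic penalty of order $\kappa^{2^{1-k}}$, and no penalty of any size excludes infeasible local minimizers. Composing $k$ Newton steps attains both the penalty and the radius, up to absolute constants. On a fixed neighborhood, $\log_2\log_2\kappa+O(1)$ rounds are therefore necessary and sufficient for a bounded exact penalty.

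## 1 Introduction

We study nonlinear programs whose equality constraints come in two groups,

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\mathcal M:=\{x:c(x)=0\},\qquad u(x)=0, \tag{NLP}
$$

where $c:\mathbb R^n\to\mathbb R^p$ and $u:\mathbb R^n\to\mathbb R^m$ with $m\ge1$. Let $\mathcal K$ be the feasible set and $f^*$ the optimal value. Put $\Omega_\delta:=\{y:\|c(y)\|\le\delta\}$, and let $P_y$ be the orthogonal projector onto $\ker Dc(y)$. We normalize all constants except one number $\kappa\ge2$.

**Assumption 1.1 (Problem class).**

1. The mapping $c$ is $C^2$ with $\|D^2c\|\le1$. On $\Omega_{1/4}$, the $p$ singular values of $Dc$ lie in $[1/2,2]$.
2. The function $f$ is $1$-Lipschitz and Clarke regular, with $0\le f\le1$ on $\mathcal M$. The mapping $u$ is $C^2$ with $\|Du\|\le1$ and $\|D^2u\|\le1$.
3. The set $\mathcal K$ is nonempty, and $\max\{\|u(x)\|,\sigma_m(Du(x)P_x)\}\ge1/\kappa$ for every $x\in\mathcal M$.
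4. The mapping $c$ is $C^3$ with $\|D^3c\|\le1$.

We write $\mathcal P(\kappa)$ for the problems satisfying all four items, and $\mathcal P_0(\kappa)$ for those satisfying the first three. The number $\kappa$ is a condition number of the kind used for real zeros in [5]. Item 3 implies the linear independence constraint qualification (LICQ) on $\mathcal K$ and bounds the multiplier of $u$ by $\kappa$.

Xiao, Liu and Toh [12], building on [11], eliminate $c(x)=0$ through the constraint dissolving problem

$$
\min_y\ f(\mathcal A(y))+\frac\beta2\|c(y)\|^2\quad\text{s.t.}\quad u_i(\mathcal A(y))+\frac{\tau_i}2\|c(y)\|^2=0,\quad i=1,\dots,m. \tag{CDP}
$$

Here $\beta,\tau_i\ge0$, the mapping $\mathcal A$ fixes $\mathcal M$ pointwise, and $D(c\circ\mathcal A)=0$ on $\mathcal M$. Inequality constraints are transformed in the same way.

When only inequalities are retained, the stationary points and the KKT points of the two problems coincide near $\mathcal K$, with thresholds that do not involve multipliers [12, Section 3.3]. When equations are retained, the threshold in [12, Theorem 3.8] involves the multipliers of the point under examination, and [12, Remark 3.9] suggests adjusting $\beta$ to meet it. The following example shows that such an adjustment can be impossible.

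**Example 1.2 (One equation on the circle).** Let $0<\eta<1/4$, and on $\mathbb R^2$ take

$$
f(x)=-x_1,\qquad c(x)=\|x\|^2-1,\qquad u(x)=1-\|x\|^2+x_2^3-\eta x_2^2-4\eta^3 .
$$

Use $\mathcal A(x)=2x/(1+\|x\|^2)$, the mapping that [12] applies on the oblique manifold. LICQ holds on $\mathcal K$, and the solution is $x^*=(\sqrt{1-4\eta^2},2\eta)$. Nevertheless, for **every** $\beta,\tau\ge0$, (CDP) has a strict local minimizer that is a KKT point, lies outside $\mathcal M$, and is within $5\eta$ of $x^*$. This is verified in Appendix A.5. The radii of the neighborhoods in [12] do not depend on $\eta$, so [12, Theorem 3.16 and Corollary 3.17] do not extend to equations.

The example concerns one formula. Other formulas could use a better mapping $\mathcal A$, multiplier estimates, or corrections tailored to $f$ and $u$. Since the purpose of constraint dissolving is to work from $c$ without projecting onto $\mathcal M$, we ask the following question.

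> *Among all reformulations that evaluate $c$ a limited number of times and retain the equations $u=0$, how small can the penalty be, and how large can the neighborhood of equivalence be?*

Later work extends constraint dissolving to convex and nonconvex set constraints [8, 9, 13]. Least exact penalty parameters have been studied for given penalty functions, including linear penalties [6] and Fletcher's function [7]. We know of no earlier lower bound covering all reformulations with retained equations.

Our hard instances use two established devices. One is the resisting oracle of Nemirovsky and Yudin [10], who also proved a one-dimensional $\log\log$ lower bound. The other is a rotated chain with doubly exponentially decaying coordinates, as in Arjevani, Shamir and Shiff [1]. Recent bounds on the order of root-finding iterations appear in [2, 4].

Such results do not by themselves answer the question, because a reformulation need not compute an approximate root. Indeed, one evaluation suffices for inequalities, however badly they are conditioned. What we add is a topological argument that turns uncertainty about $\mathcal M$ into an exactly feasible point of the reformulation outside $\mathcal M$.

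**Contribution.** Let $q=2^k$. For the schemes of Definition 2.1 on $\mathcal P(\kappa)$, in sufficiently high dimension and with $\kappa$ large, we prove the following bounds.

| Quantity | Every $k$-round scheme | $k$ Newton steps |
|---|---|---|
| Penalty level for exactness on $\Omega_\delta$, where $8\kappa^{-1/q}\le\delta\le1/4$ | at least $\kappa^{2/q}/128$ | at most $73\kappa^{2/q}$ |
| Radius free of infeasible local minimizers | less than $8\kappa^{-1/q}$ | at least $\gamma_0\kappa^{-1/q}$ |

The constant $\gamma_0>0$ is absolute. The lower bounds hold for every $m$, for quadratic $c$, and for schemes that know $f$ and $u$ completely. The instance for the second row has a disconnected manifold.

For $k=1$, the first row says that a penalty proportional to the multiplier bound $\kappa$ is unavoidable. On the larger class $\mathcal P_0(\kappa)$, with one query per round, the order $\kappa^{2/q}$ is necessary already in $\mathbb R^3$. This remains true with derivatives of all orders and any finite amount of preprocessing.

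**Organization.** Section 2 defines the model. Section 3 states the results and compares them with the inequality constrained case. Section 4 concludes, and the appendix contains the proofs.

## 2 Notations, definitions and constants

### 2.1 Notations

Norms are Euclidean norms or the induced norms of linear and multilinear maps. We write $\sigma_m(\cdot)$ for the $m$-th largest singular value, $C^\dagger$ for the pseudo-inverse, and $\operatorname{proj}(y,\mathcal M)$ for the set of points of $\mathcal M$ nearest to $y$. KKT points are defined with the Clarke subdifferential [3], as in [12].

### 2.2 Preliminaries

Fix the dimensions, integers $k,N\ge1$, and $\delta\in(0,1/4]$.

**Definition 2.1.** A *$(k,N)$-scheme of radius $\delta$* for a class of problems assigns to each problem a lower semicontinuous function $h:\Omega_\delta\to\mathbb R$ and a mapping $\tilde u:\Omega_\delta\to\mathbb R^m$ with the following properties.

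- **(S1)** On $\mathcal M$, we have $h=f$ and $\tilde u=u$.
- **(S2)** A deterministic procedure that knows $y$, $f$ and $u$ returns $\tilde u(y)$ after $k$ rounds. In each round it selects at most $N$ points of $\mathbb R^n$, using all earlier answers, and receives $c$ and $Dc$ at those points.
- **(S3)** If $(f,c_\theta,u)$ is a family in the class and $c_\theta$ is affine in a finite-dimensional parameter $\theta$, then $(\theta,y)\mapsto\tilde u_\theta(y)$ is continuous on its domain.

The reformulated problem is

$$
\min_{y\in\Omega_\delta} h(y)\quad\text{s.t.}\quad\tilde u(y)=0. \tag{RP}
$$

There is no restriction on arithmetic, or on the information used to define $h$.

**Definition 2.2.** A scheme is *exact* if (RP) has optimal value $f^*$ for every problem in the class. Its *penalty level* is the infimum $B\in[0,\infty]$ of the numbers $B'\ge0$ such that

$$
h(y)\le f(x)+B'\|c(y)\|^2
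$$

for all problems in the class, all $y\in\Omega_\delta$ and all $x\in\operatorname{proj}(y,\mathcal M)$.

Except in Example 1.2, $\mathcal A$ denotes the Newton mapping $\mathcal A(y):=y-Dc(y)^\dagger c(y)$. Its $k$-fold composition gives

$$
\min_y\ h(y):=f(\mathcal A^k(y))+\frac\beta2\|c(y)\|^2\quad\text{s.t.}\quad\tilde u(y):=u(\mathcal A^k(y))=0. \tag{CDP$_k$}
$$

Lemma A.2 shows that these functions are well defined on $\Omega_{1/4}$. They form a $(k,1)$-scheme.

### 2.3 Constants

Throughout, we set

$$
q:=2^k,\qquad \Phi(\delta):=\min\{\kappa^{2/q},\ \kappa\delta^{q-2}\}.
$$

Thus $\Phi(\delta)=\kappa^{2/q}$ when $\delta\ge\kappa^{-1/q}$, and $\Phi\equiv\kappa$ when $k=1$. An *absolute* constant does not depend on $k$, $N$, $\kappa$, $\delta$ or the dimensions.

## 3 Theoretical Properties

### 3.1 Feasible points outside the manifold

Write $x=(s,r,z)$ with $r\in\mathbb R^m$ and $z\in\mathbb R^\ell$, where $\ell\ge k(N+1)$. Fix $t\in(0,\delta]$, an objective $f$, mappings $a(s)$ and $b(s)$, and a point $s_0$ with $a(s_0)=0$ and $b(s_0)=0$. The mapping $a$ may be absent. For orthonormal vectors $w_1,\dots,w_k\in\mathbb R^\ell$ and $\theta\in\mathbb R^m$, define

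$$
c_\theta(x):=\begin{pmatrix}a(s)\\ r-\frac18\langle w_k,z\rangle^2\theta\\ z-tw_1-\frac18\sum_{j<k}\langle w_j,z\rangle^2w_{j+1}\end{pmatrix},\qquad u(x):=\frac r2-b(s). \tag{3.1}
$$

Solving the last two blocks successively gives

$$
\mathcal M=\{a=0\}\times\{\varepsilon\theta\}\times\{z^*\},\qquad \varepsilon:=8(t/8)^q,\qquad z^*:=\sum_{j=1}^k8(t/8)^{2^{j-1}}w_j .
$$

**Proposition 3.1.** *Suppose $(f,c_\theta,u)\in\mathcal P(\kappa)$ for all orthonormal $w_1,\dots,w_k$ and all unit vectors $\theta$. Then, for every $(k,N)$-scheme of radius $\delta$, one of these problems has a point $y=(s_0,r,z)$ with*

$$
\tilde u_\theta(y)=0,\qquad 0<\|c_\theta(y)\|\le t .
$$

The proof runs as follows. At $(s_0,0,0)$ the scheme cannot learn $\theta$, whereas on $\mathcal M$ it must return $\varepsilon\theta/2$. If $\tilde u_\theta$ never vanished in between, the unit sphere would be contractible in $\mathbb R^m\setminus\{0\}$. The details are in Appendix A.2.

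### 3.2 Penalty parameters

If $f$ is small at $s_0$, an exact scheme must compensate by penalizing the point found in Proposition 3.1. The results of this subsection are proved in Appendix A.3.

**Theorem 3.2.** *Let $\ell\ge k(N+1)$, $n=2m+\ell$ and $p=m+\ell$. Consider an exact $(k,N)$-scheme of radius $\delta$ for $\mathcal P(\kappa)$. For every $t\in(0,\delta]$, there are a problem with quadratic $c$, linear $u$ and affine $\mathcal M$, and a point $y$ with $0<\|c(y)\|\le t$, such that*

$$
h(y)-f(x)\ge\tfrac12\min\{1,\kappa(t/8)^q\},\qquad\text{where }\{x\}=\operatorname{proj}(y,\mathcal M). \tag{3.2}
$$

*In particular, the penalty level is at least $\Phi(\delta/8)/128$.*

The next theorem gives the corresponding upper bound.

**Theorem 3.3.** *Let the problem belong to $\mathcal P_0(\kappa)$, and let $\beta>32\Phi(2\delta)$. Then every feasible point $y\in\Omega_\delta\setminus\mathcal M$ of (CDP$_k$) satisfies $h(y)>f^*$. The resulting scheme is exact, and its penalty level is at most $56+\beta/2$.*

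**Corollary 3.4.**

1. *In the dimensions of Theorem 3.2, and for $8\kappa^{-1/q}\le\delta\le1/4$, the infimum of the penalty levels of exact $(k,N)$-schemes for $\mathcal P(\kappa)$ lies between $\kappa^{2/q}/128$ and $73\kappa^{2/q}$.*
2. *Fix $\delta$, $N$ and $B\ge100$. The least $k$ for which $\mathcal P(\kappa)$ admits exact $(k,N)$-schemes of level at most $B$ in all dimensions is $\log_2\log_2\kappa+O(1)$. The error term depends only on $\delta$ and $B$.*

**Remark 3.5.** Theorem 3.2 also covers two variations of the model.

1. Suppose only that $h(y)\le f(x)+\alpha\|c(y)\|+\frac\beta2\|c(y)\|^2$ for $x\in\operatorname{proj}(y,\mathcal M)$. This allows nonsmooth penalties, and dissolving mappings that approach $\mathcal M$ obliquely. If $\delta\ge8\kappa^{-1/q}$, then $\alpha^2+\beta/2\ge\kappa^{2/q}/256$.
2. The requirement $\tilde u=u$ on $\mathcal M$ can be weakened. It suffices that $\tilde u|_{\mathcal M}$ vanish exactly on $\mathcal K$ and have a surjective derivative there. Rescaling or recombining the retained equations therefore does not help.

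Theorem 3.2 uses many variables and a first-order oracle. If only the second derivative of $c$ is controlled, neither restriction is needed.

**Theorem 3.6.** *Let $(n,p,m)=(3,2,1)$ and $2^{19}\kappa^{-1/q}\le\delta\le1/4$. Every exact $(k,1)$-scheme of radius $\delta$ for $\mathcal P_0(\kappa)$ has penalty level at least $2^{-38}\kappa^{2/q}$. This remains true if each query returns all existing derivatives of $c$, and if the procedure may make any finite number of adaptive queries before it is given $y$.*

### 3.3 Stationarity

A large penalty restores the optimal value by Theorem 3.3. It cannot in general restore the local minimizers. The next two theorems are proved in Appendix A.4.

**Theorem 3.7.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\ell\ge k(N+1)$, $n=2m+2+\ell$, $p=m+2+\ell$ and $8\kappa^{-1/q}\le\delta\le1/4$. For every $(k,N)$-scheme of radius $\delta$ for $\mathcal P(\kappa)$, there is a problem for which (RP) has a local minimizer $y\notin\mathcal M$. In this problem $f$ is affine, $c$ is quadratic, and $\mathcal M$ consists of two disjoint spheres.*

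*If $h=h_0+\frac\beta2\|c\|^2$ with $|h_0|\le H$ and $\beta>0$, then $y$ can be chosen with $\|c(y)\|^2\le64\kappa^{-2/q}+4H/\beta$.*

The last assertion shows that, when $\delta>8\kappa^{-1/q}$ and $\beta$ is large, the minimizer lies in the interior of $\Omega_\delta$. The radius in Theorem 3.7 is optimal up to an absolute factor.

**Theorem 3.8.** *There is an absolute constant $\gamma_0>0$ with the following property. Let the problem belong to $\mathcal P(\kappa)$, and suppose that*

$$
\delta\le\gamma_0\kappa^{-1/q},\qquad \beta>720\,\kappa(4\delta)^{q-2}.
$$

*Then the KKT points of (CDP$_k$) in $\Omega_\delta$ are exactly those of (NLP). The restriction of (CDP$_k$) to $\Omega_\delta$ also has the same local minimizers as (NLP).*

### 3.4 Inequality constrained case

For comparison, we restate in our normalization the argument behind [12, Lemma 3.14].

**Proposition 3.9.** *Let $c$ satisfy Assumption 1.1(1), and let $f$ and the functions $v_j$ be $1$-Lipschitz. Let $f^*$ be the infimum of $f$ over $\{x\in\mathcal M:v_j(x)\le0\ \forall j\}$. If $y\in\Omega_{1/4}$ satisfies $v_j(\mathcal A(y))+8\|c(y)\|^2\le0$ for all $j$, then $f(\mathcal A(y))+8\|c(y)\|^2\ge f^*$.*

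Thus one query and a constant penalty suffice for inequalities, with no constraint qualification. An inequality can be tightened to absorb the uncertainty about $\mathcal M$. Proposition 3.1 shows that a system of $m$ equations cannot be tightened in this way while remaining a system of $m$ equations.

## 4 Conclusion

For deterministic schemes that use $k$ rounds of queries and keep the number of retained equations, we have determined the worst-case penalty and the largest neighborhood of equivalence on $\mathcal P(\kappa)$ in high dimension, up to absolute constants. The construction of Xiao, Liu and Toh, applied with $k$ Newton steps, is optimal in both respects. No fixed $k$ gives equations the guarantee that one step gives inequalities.

The bounds do not apply to a manifold whose projection is supplied in closed form, or to reformulations with additional equations. We have not proved Theorem 3.7 for connected manifolds, although Example 1.2 shows the same kind of failure for (CDP) on a circle.

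## A Proofs for Theoretical Results

### A.1 Preliminary lemmas

The first two lemmas are standard estimates, stated here with explicit constants.

**Lemma A.1.** *Let the problem belong to $\mathcal P_0(\kappa)$, and let $x\in\mathcal M$. If $\|u(x)\|<1/\kappa$, then $\operatorname{dist}(x,\mathcal K)\le\kappa\|u(x)\|$. In all cases, $f(x)\ge f^*-\min\{1,\kappa\|u(x)\|\}$.*

*Proof.* On $\{x'\in\mathcal M:\|u(x')\|<1/\kappa\}$, the vector field $x'\mapsto-(Du(x')P_{x'})^\dagger u(x)$ is $C^1$, tangent to $\mathcal M$, and of norm at most $\kappa\|u(x)\|$. Along its trajectory from $x$, the value of $u$ at time $\lambda$ is $(1-\lambda)u(x)$. For $\lambda\le1$, the trajectory therefore stays in a compact subset of the domain, and it reaches $\mathcal K$ at time $1$. This proves the first assertion.

The second assertion follows from the Lipschitz bound if $\kappa\|u(x)\|<1$, and from $0\le f\le1$ on $\mathcal M$ otherwise. ∎

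**Lemma A.2.** *Let $c$ satisfy Assumption 1.1(1), and let $y\in\Omega_{1/4}$. Put $e:=2\|c(y)\|$, $e_j:=e^{2^j}$ and $y_j:=\mathcal A^j(y)$. Then $y_j$ converges to a point $y_\infty\in\mathcal M$, and*

$$
2\|c(y_j)\|\le e_j,\qquad \|y_{j+1}-y_j\|\le e_j,\qquad \|y_j-y_\infty\|\le2e_j .
$$

*Moreover, $\|y_k-x\|\le56\|c(y)\|^2$ for all $k\ge1$ and $x\in\operatorname{proj}(y,\mathcal M)$.*

*Proof.* The Newton step at $y_j\in\Omega_{1/4}$ has length at most $2\|c(y_j)\|$. Taylor's formula then gives $2\|c(y_{j+1})\|\le(2\|c(y_j)\|)^2$. Since $e\le1/2$, the displayed bounds follow by induction and summation.

Let $d:=\|y-x\|\le2e$. As $x$ is a nearest point, $y-x=Dc(x)^\top\xi$ with $\|\xi\|\le2d$. Since $P_yDc(y)^\top=0$, we get $\|P_y(y-x)\|\le2d^2$. Also,

$$
y_1-x=P_y(y-x)-Dc(y)^\dagger\big(c(y)-Dc(y)(y-x)\big),
$$

and the last term has norm at most $d^2$. Hence $\|y_1-x\|\le3d^2\le12e^2$. Adding $\|y_k-y_1\|\le2e^2$ gives the bound $14e^2=56\|c(y)\|^2$. ∎

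**Lemma A.3.** *Let $t\le1/4$ and $\|\theta\|\le1$. The mapping $c_\theta$ in (3.1) satisfies Assumption 1.1(1) and (4) if $a$ is absent. It also does so if $s=(\sigma,\omega)\in\mathbb R^{m+1}\times\mathbb R$ and $a(s)=\frac12(\|\sigma\|^2-1,\ \omega^2-1)$.*

*Proof.* Write $\zeta_j=\langle w_j,z\rangle$. On $\Omega_{1/4}$ we have $|\zeta_1|\le t+1/4$ and $|\zeta_{j+1}|\le\zeta_j^2/8+1/4$. Hence $|\zeta_j|\le1/2$ for all $j$.

The quadratic terms of the last two blocks point in mutually orthogonal directions. So the Jacobian of these blocks with respect to $(r,z)$ differs from the identity by at most $\max_j|\zeta_j|/4\le1/8$, and their second derivative has norm at most $1/4$.

If $a$ is present, its Jacobian has singular values $\|\sigma\|$ and $|\omega|$, which lie in $[\sqrt{1/2},\sqrt{3/2}]$ on $\Omega_{1/4}$. The variables $\sigma$, $\omega$ and $(r,z)$ enter separate blocks, so the Cauchy–Schwarz inequality gives $\|D^2c_\theta\|\le1$. Finally, $D^3c_\theta=0$. ∎

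### A.2 Proof for Section 3.1

**Proof for Proposition 3.1.** Run the procedure of (S2) at $y^0=(s_0,0,0)$. Once the points of round $j$ have been selected, choose a unit vector $w_j$ orthogonal to $w_1,\dots,w_{j-1}$ and to the $z$-components of all points selected so far. This imposes at most $jN+j-1<\ell$ linear conditions. Answer round $j$ with the values and Jacobians of

$$
\Big(a(s),\ r,\ z-tw_1-\tfrac18\sum_{i<j}\langle w_i,z\rangle^2w_{i+1}\Big).
$$

Each omitted term of $c_\theta$ contains a factor $\langle w_i,z\rangle^2$ with $i\ge j$. This factor and its gradient vanish at the points of round $j$. Thus all answers are correct for the final vectors $w_1,\dots,w_k$ and for every $\theta$. Consequently, $\tilde u_\theta(y^0)$ does not depend on $\theta$.

For $\lambda\in[0,1]$ and $\|\theta\|=1$, put

$$
y(\lambda,\theta):=\Big(s_0,\ 8(\lambda t/8)^q\theta,\ \sum_{j=1}^k8(\lambda t/8)^{2^{j-1}}w_j\Big).
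$$

Substitution gives $c_\theta(y(\lambda,\theta))=(0,0,(\lambda-1)tw_1)$, so these points lie in $\Omega_\delta$. By (S3), the mapping $F(\lambda,\theta):=\tilde u_\theta(y(\lambda,\theta))$ is continuous. We have shown that $F(0,\cdot)$ is constant, and (S1) gives $F(1,\theta)=\varepsilon\theta/2$.

The inclusion of the unit sphere into $\mathbb R^m\setminus\{0\}$ is not homotopic to a constant. This is Brouwer's theorem, and for $m=1$ it is the intermediate value theorem. Hence $F(\lambda,\theta)=0$ for some $(\lambda,\theta)$. Necessarily $\lambda<1$, so $y(\lambda,\theta)$ is the required point. ∎

### A.3 Proofs for Section 3.2

**Proof for Theorem 3.2.** In (3.1), let $s\in\mathbb R^m$, omit $a$, and take

$$
b(s)=s/\kappa,\qquad s_0=0,\qquad f(x)=\frac{\|s\|}{1+\|s\|}.
$$

The function $f$ is $1$-Lipschitz. It is Clarke regular because it is a smooth increasing function of a convex function [3, Theorem 2.3.9]. Also $\|Du\|\le1$.

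On $\mathcal M=\mathbb R^m\times\{\varepsilon\theta\}\times\{z^*\}$ we have $u=\varepsilon\theta/2-s/\kappa$ and $\sigma_m(Du\,P_x)=1/\kappa$. Together with Lemma A.3, this shows that the problem belongs to $\mathcal P(\kappa)$ whenever $\|\theta\|\le1$. Its only feasible point has $s=\kappa\varepsilon\theta/2$. For $\|\theta\|=1$, it follows that

$$
f^*\ge\tfrac12\min\{1,\kappa\varepsilon/2\}\ge\tfrac12\min\{1,\kappa(t/8)^q\}.
$$

Let $y=(0,r,z)$ be the point given by Proposition 3.1. Exactness implies $h(y)\ge f^*$. The projection of $y$ is $x=(0,\varepsilon\theta,z^*)$, and $f(x)=0$. This proves (3.2).

Taking $t=\min\{\delta,8\kappa^{-1/q}\}$ gives $Bt^2\ge\frac12\kappa(t/8)^q$, that is, $B\ge\Phi(\delta/8)/128$. ∎

**Proof for Theorem 3.3.** Use the notation of Lemma A.2, so that $0<e\le2\delta$. Since $u(y_k)=0$, we have $\|u(y_\infty)\|\le2e^q$. Lemma A.1 gives

$$
f(y_k)\ge f^*-\min\{1,2\kappa e^q\}-2e^q\ge f^*-2\min\{1,2\kappa e^q\}.
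$$

The minimum is at most $(2\kappa e^q)^{2/q}\le2\kappa^{2/q}e^2$. It is also at most $2\kappa(2\delta)^{q-2}e^2$. Therefore

$$
h(y)\ge f^*+\big(\beta/8-4\Phi(2\delta)\big)e^2>f^* .
$$

The two problems agree on $\mathcal M$, so the scheme is exact. The last assertion of Lemma A.2 bounds its level by $56+\beta/2$. ∎

**Proof for Corollary 3.4.** For part 1, apply Theorem 3.2, and Theorem 3.3 with $\beta=33\kappa^{2/q}$.

For part 2, suppose first that $q\ge2\log_2\kappa$. Then $\Phi\le2$, and $\beta=66$ gives an exact scheme of level at most $89$. Conversely, $\Phi(\delta/8)\le128B$ implies

$$
q\ge\frac{2\log\kappa}{\log(128B)}\qquad\text{or}\qquad q\ge2+\frac{\log(\kappa/(128B))}{\log(8/\delta)} .
$$

In either case $k\ge\log_2\log_2\kappa-O(1)$. ∎

**Proof for Remark 3.5.** For part 1, inequality (3.2) with $t=8\kappa^{-1/q}$ gives $\alpha t+\beta t^2/2\ge1/2$. The claim follows from $\alpha t\le1/4+\alpha^2t^2$.

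For part 2, we only need to show that $\theta\mapsto\tilde u_\theta(0,\varepsilon\theta,z^*)$ is still not null-homotopic in $\mathbb R^m\setminus\{0\}$. Consider

$$
(\lambda,\theta)\mapsto\tilde u_{\lambda\theta}\big((\lambda-1)\kappa\varepsilon\theta/2,\ \lambda\varepsilon\theta,\ z^*\big),\qquad \lambda\in[0,1],\ \|\theta\|=1 .
$$

The argument lies in $\mathcal M\setminus\mathcal K$ for the problem with parameter $\lambda\theta$, so this homotopy has no zero. At $\lambda=0$, it is the restriction of $\tilde u_0|_{\mathcal M}$ to a sphere around its only zero. That zero is nondegenerate, so the restriction is homotopic to an invertible linear map and is not null-homotopic. ∎

**Proof for Theorem 3.6.** On $\mathbb R^3$, take

$$
f(s,r,z)=\sin^2s,\qquad u(s,r,z)=\frac r2-\frac2\kappa\cos s .
$$

The hypothesis forces $\kappa\ge2^{42}$, so Assumption 1.1(2) holds. Fix two smooth functions $\chi,\zeta:\mathbb R\to[0,1]$ as follows.

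- The function $\chi$ is supported in $(-1,1)$, with $\chi(0)=1$ and $|\chi'|,|\chi''|\le8$.
- The function $\zeta$ is supported in $(-4\pi/3,4\pi/3)$, equals $1$ on $[-2\pi/3,2\pi/3]$, and has $|\zeta'|,|\zeta''|\le2$.

*Step 1: the answers.* Answer all preprocessing queries according to $c=(r,z)$, which defines a problem in $\mathcal P_0(\kappa)$. Then choose $s_0\in2\pi\mathbb Z$ so that none of these queries lies in the slab $|s-s_0|\le4\pi/3$. Run the procedure at $y^0=(s_0,0,0)$.

Define

$$
\rho_1=2^{16}\kappa^{-1/q}\le\tfrac1{32},\qquad d_j=2^{-j}\rho_j,\qquad \rho_{j+1}=2^{-j-10}d_j^2 .
$$

Induction gives $d_j=2^{2j+13}\kappa^{-2^{j-1}/q}$ and $\rho_{j+1}\le\rho_j/4$.

Put $z_0=0$. After the $j$-th query has been selected, choose $z_j$ with $|z_j-z_{j-1}|\le\rho_j$, at distance at least $d_j$ from the $z$-coordinates of the first $j$ queries. This is possible because $j$ open intervals of radius $d_j$ cannot cover a closed interval of radius $\rho_j$. Set

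$$
\varphi_1(z)=z-z_1,\qquad \varphi_{j+1}(z)=\varphi_j(z)-\varphi_j(z_{j+1})\,\chi\Big(\frac{2(z-z_{j+1})}{d_j}\Big).
$$

Answer query $j$ according to the mapping $(r,z)+\zeta(s-s_0)\,(0,\varphi_j(z)-z)$.

By construction, $\varphi_j(z_j)=0$. Inductively $|\varphi_j'|\le2$, so $|\varphi_j(z_{j+1})|\le2\rho_{j+1}$. The first two derivatives of $\varphi_{j+1}-\varphi_j$ are therefore at most $64\rho_{j+1}/d_j^2=2^{-j-4}$ in absolute value. Summing shows that $\varphi_j(z)-z$ and its first two derivatives are bounded by $1/16$. The same bounds hold for $g(z):=\frac8\kappa\chi((z-z_k)/d_k)$.

For $\theta\in\{0,1\}$, define

$$
c_\theta=(r,z)+\zeta(s-s_0)\big(-\theta g(z),\ \varphi_k(z)-z\big).
$$

The difference $\varphi_{j+1}-\varphi_j$ has compact support in $(z_j-d_j,z_j+d_j)$, so it vanishes near the first $j$ queries. Likewise, $g$ vanishes near all $k$ queries. Hence all answers, for derivatives of every order, are correct for both values of $\theta$. It follows that $\tilde u_0(y^0)=\tilde u_1(y^0)$.

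*Step 2: membership in the class.* The term added to $(r,z)$ has first derivative at most $3/8$ and second derivative at most $7/8$ in norm. This gives Assumption 1.1(1). The manifold is a curve parametrized by $s$, and $r\ge0$ on it. There are three ranges.

- For $|s-s_0|<2\pi/3$, the curve is $(s,8\theta/\kappa,z_k)$, and $u=(4\theta-2\cos s)/\kappa$.
- For $2\pi/3\le|s-s_0|\le4\pi/3$, we have $\cos s\le-1/2$, so $u\ge1/\kappa$.
- Elsewhere the curve is $(s,0,0)$, and $u=-(2/\kappa)\cos s$.

Since $\max\{|\cos s|,|\sin s|\}\ge1/2$, Assumption 1.1(3) holds. Every feasible point has $\cos s=0$, so $f^*=1$.

*Step 3: the feasible point.* At $x_\theta=(s_0,8\theta/\kappa,z_k)\in\mathcal M$, the value of $\tilde u_\theta$ is $-2/\kappa$ for $\theta=0$ and $2/\kappa$ for $\theta=1$. The segment $[y^0,x_\theta]$ has length at most $3\rho_1$, so $\|c_\theta\|\le8\rho_1\le\delta$ on it.

As $\tilde u_0(y^0)=\tilde u_1(y^0)$, there is a value of $\theta$ for which $\tilde u_\theta$ has a zero $y$ on this segment. The point of $\mathcal M$ nearest to $y$ is $x_\theta$, and $f(x_\theta)=0$. Exactness now gives $1\le h(y)\le B(8\rho_1)^2$, which is the claimed bound. ∎

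### A.4 Proofs for Section 3.3

**Proof for Theorem 3.7.** Use (3.1) with $s=(\sigma,\omega)$ and with $a$ as in Lemma A.3. Let $\sigma'$ denote the first $m$ coordinates of $\sigma$. Fix a smooth function $\xi$ that is supported in $(0,2)$ and equals $1$ near $1$. Put

$$
b(s)=\alpha_0\,\xi(\|\sigma\|^2)\,\xi(\omega)\,\sigma',\qquad f(x)=\frac{1+\omega}2,\qquad t=8(4\kappa)^{-1/q}.
$$

Here $\alpha_0>0$ is an absolute constant, small enough that $\|Db\|,\|D^2b\|\le1/2$. Let $\kappa_0=4/\alpha_0$. The choice of $t$ gives $\varepsilon=2/\kappa$.

The manifold consists of two spheres $\mathcal M_\pm$, on which $\omega=\pm1$. Let $\|\theta\|=1$. On $\mathcal M_-$ we have $u=\theta/\kappa$, which has norm $1/\kappa$.

On $\mathcal M_+$ we have $u=\theta/\kappa-\alpha_0\sigma'$, so $\mathcal K\ne\emptyset$. If $\|u\|<1/\kappa$ at a point $x\in\mathcal M_+$, then $\|\sigma'\|\le1/2$, and hence

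$$
\sigma_m(Du\,P_x)=\alpha_0\sqrt{1-\|\sigma'\|^2}\ge1/\kappa .
$$

Thus the problem belongs to $\mathcal P(\kappa)$.

Apply Proposition 3.1 with $s_0=(\sigma_0,-1)$, where $\|\sigma_0\|=1$. It gives a point $\bar y$ with $\|c(\bar y)\|\le t$ in the set

$$
Z:=\{y\in\Omega_\delta:\ \tilde u(y)=0,\ \omega<0\}.
$$

The set $\Omega_\delta$ is compact, and $\omega^2\ge1/2$ on it. So $Z$ is compact, and it is relatively open in the feasible set of (RP). By (S1), it does not meet $\mathcal M$.

The lower semicontinuous function $h$ attains its minimum over $Z$ at some point $y$. This point is a local minimizer of (RP) outside $\mathcal M$. The last assertion of the theorem follows from $h(y)\le h(\bar y)$. ∎

**Proof for Theorem 3.8.** Let $y\in\Omega_\delta\setminus\mathcal M$ satisfy $u(y_k)=0$, with the notation of Lemma A.2. Put

$$
E:=qe^q,\qquad J:=D\mathcal A^k(y),\qquad P:=P_{y_k},\qquad U:=Du(y_k).
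$$

We have $e\le2\gamma_0$ and $\kappa E\le(4\gamma_0)^q$. By the choice of $\gamma_0$, both can be made smaller than any prescribed absolute constant. All constants in $O(\cdot)$ below are absolute. We construct a feasible descent direction at $y$.

*Step 1: derivatives of the iterates.* For a vector $v$, let

$$
v_j:=D\mathcal A^j(y)v,\qquad \nu_j:=\|Dc(y_j)v_j\|,\qquad \mu(v):=\max\{\|v\|,\nu_0/e\}.
$$

For a matrix $C$ of full row rank,

$$
d(C^\dagger)=(I-C^\dagger C)\,dC^\top(CC^\top)^{-1}-C^\dagger\,dC\,C^\dagger .
$$

This has norm at most $8\|dC\|$ when $C=Dc(y_j)$. Hence $\|v_{j+1}-P_{y_j}v_j\|\le4e_j\|v_j\|$. For small $e$, it follows that

$$
\|v_j\|\le2\|v\|,\qquad \|v_{j+1}-v_j\|\le2\nu_j+8e_j\|v\|. \tag{A.1}
$$

Write $\Delta=\mathcal A(x)-x$. Taylor's formula gives

$$
c(\mathcal A(x))=\int_0^1(1-\lambda)\,D^2c(x+\lambda\Delta)[\Delta,\Delta]\,d\lambda .
$$

Differentiate this identity at $x=y_j$ in the direction $v_j$. Assumption 1.1(1), Assumption 1.1(4) and (A.1) yield

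$$
\nu_{j+1}\le e_j^2\|v\|+e_j\|v_{j+1}-v_j\|\le2e_j\nu_j+9e_j^2\|v\| .
$$

By induction, $\nu_j\le(10\cdot2^j-9)\,e_j\,\mu(v)$. In particular,

$$
\|(I-P)Jv\|\le2\nu_k\le20E\mu(v). \tag{A.2}
$$

*Step 2: surjectivity.* If $v\in\ker Dc(y)$, then $\mu(v)=\|v\|$. Summing (A.1) gives

$$
\|Jv-v\|\le\sum_{j\ge0}20\cdot2^je_j\|v\|=O(e)\|v\| .
$$

Together with (A.2), this gives $\|PJv-v\|\le\|v\|/2$. So $L:=PJ$ maps $\ker Dc(y)$ bijectively onto $\ker Dc(y_k)$, and $\|L^{-1}\|\le2$.

Since $\|u(y_\infty)\|\le2e^q<1/\kappa$, Assumption 1.1(3) gives $\sigma_m(Du(y_\infty)P_{y_\infty})\ge1/\kappa$. Both $Du$ and $x\mapsto P_x$ are Lipschitz on $\Omega_{1/4}$ with absolute constants. Therefore $\sigma_m(UP)\ge1/\kappa-O(E)$.

By (A.2), $\|JL^{-1}w-w\|\le40E\|w\|$ for $w\in\ker Dc(y_k)$. Hence the map

$$
G:=UJL^{-1}:\ \ker Dc(y_k)\to\mathbb R^m
$$

satisfies $\sigma_m(G)\ge1/\kappa-O(E)\ge1/(2\kappa)$. In particular, $D\tilde u(y)=UJ$ is surjective.

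*Step 3: the descent direction.* Let $\Delta=\mathcal A(y)-y$ and $d_0=\Delta-L^{-1}PJ\Delta$. Then

$$
Dc(y)d_0=-c(y),\qquad PJd_0=0,\qquad \|d_0\|\le5e\le\tfrac12 .
$$

Thus $\mu(d_0)=1/2$, and (A.2) gives $\|Jd_0\|\le10E$.

Choose $w$ with $Gw=-UJd_0$ and $\|w\|\le20\kappa E$, and set $d=d_0+L^{-1}w$. Then

$$
D\tilde u(y)d=0,\qquad Dc(y)d=-c(y),\qquad \|Jd\|\le90\kappa E .
$$

Since $qe^{q-2}\le2(4\delta)^{q-2}$, every $g\in\partial h(y)$ satisfies

$$
\langle g,d\rangle\le90\kappa qe^q-\frac\beta4e^2<0 .
$$

Hence $y$ is not a KKT point. By Step 2 and the implicit function theorem, there is a $C^1$ curve in $\{\tilde u=0\}$ leaving $y$ with velocity $d$. Both $h$ and $\|c\|$ initially decrease strictly along this curve. So $y$ is not a local minimizer on $\Omega_\delta$ either.

*Step 4: points of $\mathcal K$.* At $x\in\mathcal M$ we have $D\mathcal A^k(x)=P_x$. For either problem, the KKT condition at $x\in\mathcal K$ therefore reads $0\in P_x(\partial f(x)+Du(x)^\top\lambda)$ for some $\lambda\in\mathbb R^m$, as in [12, Theorem 3.7].

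A local minimizer of the reformulation that lies in $\mathcal K$ is a local minimizer of (NLP), by (S1). Conversely, let $x^*$ be a local minimizer of (NLP), and let $y$ be a nearby feasible point of (CDP$_k$). Lemmas A.1 and A.2 give $x'\in\mathcal K$ with $\|x'-y_k\|\le4\kappa e^q$, and $x'\to x^*$ as $y\to x^*$. For $y$ sufficiently close to $x^*$, we conclude that

$$
h(y)\ge f(x')-4\kappa e^q+\frac\beta8e^2\ge f(x^*)=h(x^*). \qquad ∎
$$

### A.5 Proofs for Section 3.4 and Example 1.2

**Proof for Proposition 3.9.** Lemma A.2 gives $\|\mathcal A(y)-y_\infty\|\le8\|c(y)\|^2$. Hence $v_j(y_\infty)\le0$ for all $j$, and so $f^*\le f(y_\infty)\le f(\mathcal A(y))+8\|c(y)\|^2$. ∎

**Proof for Example 1.2.** On the circle, $u=(x_2-2\eta)(x_2^2+\eta x_2+2\eta^2)$. Hence $\mathcal K=\{(\pm\sqrt{1-4\eta^2},2\eta)\}$. At these points $\nabla u+\nabla c=(0,8\eta^2)$ and $x_1\ne0$, so LICQ holds.

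Write $X=\mathcal A(y)$. The constraint of (CDP) is

$$
G(\|y\|)-X_2^2(\eta-X_2)=0,\qquad G(\rho):=\Big(\frac{\rho^2-1}{\rho^2+1}\Big)^2+\frac\tau2(\rho^2-1)^2-4\eta^3 .
$$

We have $G(1)<0$ and $G'>0$ on $(1,\infty)$, and $G$ is positive for large $\rho$. So $G$ has exactly one zero $\rho_0>1$. It satisfies $(\rho_0^2-1)/(\rho_0^2+1)\le2\eta^{3/2}$, which gives $\rho_0-1\le3\eta^{3/2}$. Thus $y^0=(\rho_0,0)$ is feasible for (CDP), lies outside $\mathcal M$, and is within $5\eta$ of $x^*$.

Every feasible point $y$ near $y^0$ has $X_2<\eta$. Hence $G(\|y\|)\ge0$, and so $\|y\|\ge\rho_0$. The penalty term at $y$ is therefore at least its value at $y^0$. Moreover,

$$
X_1\le\frac{2\|y\|}{1+\|y\|^2}\le\frac{2\rho_0}{1+\rho_0^2},
$$

with equality throughout only at $y=y^0$. Thus $y^0$ is a strict local minimizer. The gradient of the constraint at $y^0$ is $(G'(\rho_0),0)\ne0$, so $y^0$ is also a KKT point. ∎
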